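\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\crefname{theorem}{theorem}{theorems}
\crefname{lemma}{lemma}{lemmas}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Note on the Faces of the Core of 2-Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative \(2\)-matching game, a coalition is worth the maximum weight of a \(b\)-matching among its members, for capacities \(b\le 2\). Sanit\`a and Verberk showed that the core of such a game has a compact extended formulation. We prove a converse: every rational polytope is affinely isomorphic to a face of the core of an \emph{unweighted} \(2\)-matching game on a \emph{bipartite} graph of maximum degree three. The number of players is linear in the size of a standard-form description of the polytope, and optimizing over these cores is as hard as general linear programming. For integer weights, we show that bipartite cores are integral when the players of capacity two form connected groups of at most two, and that this fails for groups of three. We also show that, for integer weights and \(k\) players of capacity two, the worst-case denominator of a vertex of the core is \(2^{\Theta(k)}\).
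\end{abstract}

\section{Introduction}

This paper is about the geometry of the core of cooperative \(2\)-matching games, which extend the assignment games of Shapley and Shubik~\cite{SS}. Let \(G=(N,E)\) be a simple graph with \(n\) vertices, edge weights \(w\in\R^E_{\ge0}\) and vertex capacities \(b\in\{1,2\}^N\). A \(b\)-matching is a set of edges in which every vertex \(v\) has degree at most \(b_v\). The \emph{\(2\)-matching game} on \((G,b,w)\) has the vertices as its players, and the value \(\nu(S)\) of a coalition \(S\subseteq N\) is the maximum weight of a \(b\)-matching in \(G[S]\). We write \(G_2\) for the subgraph induced by the players of capacity two.

With the notation \(p(S)=\sum_{v\in S}p_v\), the \emph{core} of the game is the polytope of all allocations \(p\in\R^N\) with
\begin{equation*}
    p(N)=\nu(N), \qquad p(S)\ge\nu(S)\quad\text{for all } S\subseteq N.
\end{equation*}
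(Players of capacity zero would receive nothing in the core, so we leave them out.)

Sanit\`a and Verberk~\cite{SV}, repairing an argument of Bir\'o et al.~\cite{BKPW}, proved that one can separate over the core in polynomial time. They also gave a compact extended formulation for it. Either result lets us optimize over the core, but only by calling a general method for linear programming (LP). We ask whether this can be improved:
\begin{center}
    \emph{Is the core of a \(2\)-matching game any simpler than a general linear program, \\ at least if the graph is bipartite and unweighted?}
\end{center}

There are reasons to hope so. For \(b=1\), a non-empty core is the set of optimal solutions to the dual of the matching LP~\cite{SS,DIN}. With integer weights its vertices are therefore half-integral. On bipartite graphs they are integral, and optimizing over the core is a network flow problem. Dual solutions still describe the core of a bipartite game if \(b=1\) on one side~\cite{BHIM}, and Atay et al.~\cite{ANS} characterize the extreme core allocations of such many-to-one markets. With arbitrary capacities on both sides, the \(b\)-matching LP remains totally unimodular, and Sotomayor~\cite{Sotomayor} showed that the core is never empty. It is known that this core can contain allocations that do not come from the dual LP (see~\cite{Sotomayor,Vazirani}). However, the hardness result of Bir\'o et al.\ for bipartite games~\cite{BKPW} needs capacity three.

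\paragraph{Our results}
We answer the question in the negative. The \emph{size} of an integer system \(Ax=\beta\), \(x\ge0\), is its number of rows and columns plus the total number of binary digits of the non-zero entries of \(A\) and \(\beta\). Every rational polytope can be brought to this standard form by an affine isomorphism, with polynomial overhead.

\begin{theorem}\label{thm:faces}
    Let \(Q=\{x\ge0: Ax=\beta\}\) be a polytope, given by an integer system of size \(\sigma\). Then \(Q\) is affinely isomorphic to a face of the core of a \(2\)-matching game with \(O(\sigma)\) players. In this game \(w=1\), the graph \(G\) is bipartite with maximum degree three, and \(G_2\) is a disjoint union of paths on five vertices.
\end{theorem}

Combined with the formulation of~\cite{SV}, this gives an exact characterization. A family of rational polytopes has extended formulations of polynomial encoding length if and only if its members are images, under affine maps of polynomial encoding length, of faces of cores of unweighted bipartite \(2\)-matching games with polynomially many players.

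The same construction shows that the simplest linear objective, the total payoff of a group of players, already has the full difficulty of linear programming.

\begin{theorem}\label{thm:opt}
    Given a \(2\)-matching game with the properties listed in \cref{thm:faces}, a set \(R\subseteq N\) and an integer \(\tau\), it is P-complete under logspace reductions to decide whether some core allocation has \(p(R)\le\tau\). Deciding the feasibility of a standard-form system of size \(\sigma\) reduces in \(O(\sigma)\) time to one instance of this problem.
\end{theorem}

Next, we locate the exact point at which bipartite games lose the integrality of assignment games.

\begin{theorem}\label{thm:threshold}
    \begin{enumerate}[(a)]
        \item If \(G\) is bipartite, \(w\) is integral, and every component of \(G_2\) has at most two vertices, then all vertices of the core are integral.
        \item \Cref{thm:faces} remains true with paths on three vertices in place of five, if weights in \(\{1,2\}\) are allowed.
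    \end{enumerate}
\end{theorem}

Finally, we determine how fractional the core can be. Hadamard's inequality only bounds the denominators of its vertices by \(n^{n/2}\). In fact, each player of capacity two costs a constant number of bits in the worst case, and the number of other players is irrelevant.

\begin{theorem}\label{thm:denominators}
    \begin{enumerate}[(a)]
        \item For every \(t\ge1\) there is an unweighted bipartite \(2\)-matching game with \(12t\) players, \(5t\) of them of capacity two, whose core has a vertex with a coordinate equal to \(2^{-t}\).
        \item In a \(2\)-matching game on any graph, with integer weights and \(k\) players of capacity two, the coordinates of each vertex of the core have a common denominator of at most \(2^{38k+1}\).
    \end{enumerate}
\end{theorem}

Universality theorems in the spirit of \cref{thm:faces,thm:opt} are known for two-commodity flows~\cite{Itai}, three-way transportation polytopes~\cite{DO} and local marginal polytopes~\cite{PW}. Our first step, which breaks a linear system into single additions, is taken from this line of work. The new step is to make the core perform an addition without weights or odd cycles. It exploits the difference between paths and walks, which is also the issue behind the correction in~\cite{SV}.

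\section{Realizing Polytopes as Faces}\label{sec:faces}

Let \(\cC\) be the set of cycles of \(G_2\). Let \(\cP\) be the set of paths of \(G\) whose inner vertices have capacity two, including the paths with a single vertex. Every component of a \(b\)-matching belongs to \(\cC\cup\cP\). Hence, as observed in~\cite{BKPW}, the core is given by
\begin{equation}\label{eq:core}
    p(N)=\nu(N), \qquad p(V(P))\ge w(P)\quad\text{for all } P\in\cC\cup\cP .
\end{equation}
We call \(p(V(P))-w(P)\) the \emph{slack} of \(P\), and we call \(P\) \emph{tight} if its slack is zero. If \(M\) is a maximum-weight \(b\)-matching and \(p\) is in the core, then every component of \((N,M)\) is tight, because their slacks add up to \(p(N)-\nu(N)=0\).

An \emph{addition system} has variables \(\xi_1,\dots,\xi_s\in[0,1]\), the normalization \(\xi_1=1\), and a list of \emph{additions} \(\xi_i+\xi_j=\xi_h\). The indices in an addition need not be distinct, and every variable must occur in some addition. The next lemma is the usual binary expansion argument, which we spell out to fix the form and the size bound that we need.

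\begin{lemma}[cf.\ \cite{Itai,DO,PW}]\label{lem:additions}
    Let \(Q=\{x\in\R^d_{\ge0}:Ax=\beta\}\) be given by an integer system of size \(\sigma\). There is an addition system with \(O(\sigma)\) additions that has a solution if and only if \(Q\neq\emptyset\). If \(Q\) is bounded, its solution set is affinely isomorphic to \(Q\).
\end{lemma}
\begin{proof}
    Introduce a variable \(o\) with \(o+o=o\), so that \(o=0\). Starting from \(\xi_1=1\), use \(2\sigma\) additions of the form \(\xi'+\xi'=\xi\) to obtain a variable \(u_0=4^{-\sigma}\). For \(j=1,\dots,d\), introduce a variable \(u_j\), which stands for \(4^{-\sigma}x_j\), and the addition \(u_j+o=u_j\).

    Row \(r\) of the system now reads \(\sum_j A_{rj}u_j-\beta_ru_0=0\). Move the terms with negative coefficients to the right. By expanding the coefficients in binary, write each side as a sum of terms \(2^\ell u_j\). Compute these terms by repeated doubling, and add them up one at a time starting from \(o\), with a new variable for each intermediate result. If \(L\) and \(L'\) hold the two sides, impose \(L+o=L'\). In total we use \(O(\sigma)\) additions.

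    Every variable is an affine function of \(x\) that is non-negative for \(x\ge0\). So the solution set is affinely isomorphic to the convex set \(Q'\) of all \(x\in Q\) at which these functions are at most \(1\). It suffices to show that \(Q'\) contains every vertex of \(Q\). The product of \(1+|a|\) over all entries \(a\) of \((A,\beta)\) is at most \(2^\sigma\). Hence \(2^\sigma\) bounds the \(\ell_1\)-norm of every row of \((A,\beta)\), and the absolute value of every subdeterminant. By Cramer's rule, a vertex of \(Q\) has all coordinates at most \(2^\sigma\). At such a vertex \(u_0,\dots,u_d\le2^{-\sigma}\), and all intermediate results are at most \(1\).
\end{proof}

\paragraph{The game}
Fix an addition system with \(t\) additions. All edges below have weight \(1\).

For a variable with \(m\) occurrences in the additions, take a cycle on \(2m\) players of capacity one, or a single edge if \(m=1\). We call this the \emph{ring} of the variable, and we call its players \emph{positive} and \emph{negative} alternately. Assign to each occurrence its own positive player and its own negative player.

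For each addition \(\xi_i+\xi_j=\xi_h\), take a cycle \((v_0,v_1,\dots,v_5)\), called a \emph{hexagon}. The player \(v_0\) has capacity one, and \(v_1,\dots,v_5\) have capacity two. Let \(z_0\) be the positive player of this occurrence of \(\xi_i\), let \(z_3\) be the negative player of this occurrence of \(\xi_j\), and let \(z_4\) be the positive player of this occurrence of \(\xi_h\). Add the edges \(v_0z_0\), \(v_3z_3\) and \(v_4z_4\), as in \cref{fig:hexagon}.

\begin{figure}[ht]
    \centering
    \begin{tikzpicture}[
        two/.style={circle,draw=black,inner sep=2pt},
        one/.style={rectangle,draw=black,inner sep=4pt}
    ]
        \node[one,label={right:\(1-\xi_i\)}] (v0) at (-2.2,0) {\(v_0\)};
        \node[two,label={above:\(\xi_i\)}] (v1) at (-1.1,1.4) {\(v_1\)};
        \node[two,label={above:\(1\)}] (v2) at (1.1,1.4) {\(v_2\)};
        \node[two,label={left:\(1+\xi_j\)}] (v3) at (2.2,0) {\(v_3\)};
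        \node[two,label={below:\(2-\xi_h\)}] (v4) at (1.1,-1.4) {\(v_4\)};
        \node[two,label={below:\(\xi_i\)}] (v5) at (-1.1,-1.4) {\(v_5\)};
        \node[one,label={left:\(\xi_i\)}] (z0) at (-4,0) {\(z_0\)};
        \node[one,label={right:\(1-\xi_j\)}] (z3) at (4,0) {\(z_3\)};
        \node[one,label={right:\(\xi_h\)}] (z4) at (4,-1.4) {\(z_4\)};
        \draw (v0)--(v1)--(v2)--(v3)--(v4)--(v5)--(v0);
        \draw (z0)--(v0) (z3)--(v3) (z4)--(v4);
    \end{tikzpicture}
    \caption{The hexagon for \(\xi_i+\xi_j=\xi_h\), with the allocation \(p^\xi\) next to the players. Squares have capacity one and circles have capacity two.}
    \label{fig:hexagon}
\end{figure}

There are \(6t\) players in the rings and \(6t\) in the hexagons, and the maximum degree is three. The graph is bipartite: one side consists of the positive players and all players \(v_1,v_3,v_5\). The components of \(G_2\) are the paths \((v_1,\dots,v_5)\), so \(\cC=\emptyset\).

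For \(\xi\in[0,1]^s\), define \(p^\xi\in\R^N_{\ge0}\) as follows. In the ring of \(\xi_i\), positive players get \(\xi_i\) and negative players get \(1-\xi_i\). In the hexagon of \(\xi_i+\xi_j=\xi_h\), the players \(v_0,\dots,v_5\) get
\begin{equation}\label{eq:payoffs}
    1-\xi_i,\qquad \xi_i,\qquad 1,\qquad 1+\xi_j,\qquad 2-\xi_h,\qquad \xi_i .
\end{equation}
These six numbers add up to \(5+\xi_i+\xi_j-\xi_h\).

\begin{lemma}\label{lem:in core}
    We have \(\nu(N)=8t\). If \(\xi\in[0,1]^s\) satisfies all additions, then \(p^\xi\) is in the core, whether or not \(\xi_1=1\).
\end{lemma}
\begin{proof}
    Let \(\xi\) satisfy all additions, and write \(p=p^\xi\). We first show that every \(P\in\cP\) has non-negative slack. If \(P\) has no player of capacity two, it is a single player, a ring edge, or an edge \(v_0z_0\). These cases are fine, since \(p\ge0\) and all such edges are tight.

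    Otherwise, \(P\) consists of a subpath \(I\) of some \((v_1,\dots,v_5)\), possibly extended at its ends by players of capacity one. As \(w=1\), the slack of \(P\) equals
    \[
        1+\sum_{v\in V(P)}(p_v-1).
    \]
    Each of \(v_1,\dots,v_5\) has at most one neighbor of capacity one. If \(P\) uses the edge from \(v_\ell\) to this neighbor, we say that \(v_\ell\) is extended, and we merge their two terms in the sum. The resulting terms are
    \[
    \begin{array}{l|ccccc}
        & v_1 & v_2 & v_3 & v_4 & v_5\\ \hline
        \text{not extended} & \xi_i-1 & 0 & \xi_j & 1-\xi_h & \xi_i-1\\
        \text{extended} & -1 & & 0 & 0 & -1
    \end{array}
    \]
    and we need their sum over \(I\) to be at least \(-1\). This is clear if \(I\) contains at most one of \(v_1\) and \(v_5\). If it contains both, then \(v_2,v_3,v_4\) are inner vertices of \(I\). They are not extended, and contribute \(\xi_j+1-\xi_h=1-\xi_i\). Since \(P\) visits \(v_0\) at most once, one of \(v_1,v_5\) is not extended, and contributes \(\xi_i-1\). The other contributes at least \(-1\), as required.

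    It follows that \(\nu(N)\le p(N)=3t+5t\). This bound holds for every addition system, because \(\xi=0\) satisfies all additions. It is attained by a perfect matching of each ring together with the path \((v_0,\dots,v_5)\) of each hexagon. So \(\nu(N)=8t\), and \(p\) satisfies \eqref{eq:core}.
\end{proof}

The walk that goes once around a hexagon, from \(v_0\) to \(v_0\), is not a path and imposes no constraint. If it did, with \(v_0\) counted at both ends, its slack under \(p^\xi\) would be \(-\xi_i\). We will see in \cref{sec:threshold} that a bipartite construction cannot do without such walks.

\begin{lemma}\label{lem:rings}
    For every core allocation \(p\), each hexagon receives a total of \(5\), and there is a vector \(\xi\in[0,1]^s\) such that \(p\) agrees with \(p^\xi\) on the rings.
\end{lemma}
\begin{proof}
    Every ring edge lies in a perfect matching of its ring. So every ring edge, and every path \((v_0,\dots,v_5)\), is a component of a \(b\)-matching of weight \(8t=\nu(N)\), and is therefore tight. Together with \(p\ge0\), this gives both claims.
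\end{proof}

\paragraph{The face}
Let \(F\) be the face of the core on which the negative players of \(\xi_1\) get \(0\) and, for each hexagon, the following paths of \(\cP\) are tight:
\begin{equation}\label{eq:marked}
    (z_0,v_0),\quad (v_0,v_1),\quad (v_0,v_1,v_2),\quad (v_0,v_1,v_2,v_3,z_3),\quad (v_0,v_5),\quad (v_0,v_5,v_4,z_4).
\end{equation}

\begin{lemma}\label{lem:face}
    The map \(\xi\mapsto p^\xi\) is an affine isomorphism from the solution set of the addition system onto \(F\).
\end{lemma}
\begin{proof}
    The map is affine and injective. If \(\xi\) is a solution, then \(p^\xi\) is in the core by \cref{lem:in core}, and the negative players of \(\xi_1\) get \(0\). The paths in \eqref{eq:marked} receive \(1,1,2,4,1,3\), respectively, so they are tight. Hence \(p^\xi\in F\).

    Conversely, let \(p\in F\), and take \(\xi\) from \cref{lem:rings}. Then \(\xi_1=1\). The tight paths \eqref{eq:marked} determine, one after the other, the payoffs of \(v_0,v_1,v_2,v_3,v_5,v_4\), and give the values in \eqref{eq:payoffs}. So \(p=p^\xi\). Each hexagon receives \(5\), which means that \(\xi_i+\xi_j=\xi_h\).
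\end{proof}

\Cref{thm:faces} follows by applying \cref{lem:face} to the addition system of \cref{lem:additions}.

\section{Optimizing over the Core}

To prove \cref{thm:opt}, we need to test solvability with an objective whose coefficients are \(0\) or \(1\). Let \(p\) be a core allocation of the game of \cref{sec:faces}, and take \(\xi\) from \cref{lem:rings}. For the hexagon of \(\xi_i+\xi_j=\xi_h\), let \(\Delta\ge0\) be the total slack of the three paths \((z_0,v_0)\), \((v_0,v_1,v_2,v_3,z_3)\) and \((v_0,v_5,v_4,z_4)\). They have \(8\) edges in total, and the hexagon receives \(5\), so
\begin{equation}\label{eq:delta}
    \Delta=2p_{v_0}+p_{z_0}+p_{z_3}+p_{z_4}-3 .
\end{equation}
If \(\Delta=0\), then \((z_0,v_0)\) is tight and \(p_{v_0}=1-\xi_i\). In that case \eqref{eq:delta} becomes \(\xi_i+\xi_j=\xi_h\).

\begin{lemma}\label{lem:group}
    Take an addition system with \(t\) additions, list each addition twice, and construct the game for this longer list. There is a set \(R\subseteq N\) such that the addition system has a solution if and only if some core allocation has \(p(R)\le3t\).
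\end{lemma}
\begin{proof}
    For each addition, put into \(R\) the players \(v_0,z_0,z_3,z_4\) of its first copy and the player \(v_0\) of its second copy. Also put into \(R\) a negative player \(z\) of \(\xi_1\) that is assigned to an occurrence in a second copy. All these players are distinct. In a core allocation, the players \(z_0,z_3,z_4\) of the second copy have the same payoffs as those of the first copy. Summing \eqref{eq:delta} over all \(2t\) hexagons therefore gives
    \[
        p(R)-3t=p_z+\frac12\sum_{\text{hexagons}}\Delta .
    \]
    If \(p(R)\le3t\), all terms on the right vanish, so \(\xi_1=1\) and \(\xi\) satisfies all additions. Conversely, if \(\xi\) is a solution, then \(p^\xi\in F\) by \cref{lem:face}, and so \(p^\xi(R)=3t\).
\end{proof}

\Cref{lem:additions,lem:group} reduce the feasibility of \(Ax=\beta\), \(x\ge0\), to our problem. The reduction writes down a constant number of players and edges for each row, column and binary digit of the input, and only needs counters to name them. It can thus be carried out in logarithmic space. It can also be carried out in \(O(\sigma)\) time on a word RAM, given the list of non-zero entries. LP feasibility is P-hard under logspace reductions~\cite{DLR}, and our problem is in P by~\cite{SV} and the ellipsoid method~\cite{GLS}. This completes the proof of \cref{thm:opt}.

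\section{The Threshold for Integrality}\label{sec:threshold}

We first show that a bipartite game has an integral core when closed walks like the one around a hexagon do not exist. The proof uses the standard way of turning dual solutions into core allocations (see e.g.~\cite{Sotomayor,Vazirani}), and shows that in this case it produces the whole core.

\begin{lemma}\label{lem:integral}
    Let \(G\) be bipartite and let \(w\) be integral. If every cycle of \(G\) contains at least two players of capacity one, then all vertices of the core are integral.
\end{lemma}
\begin{proof}
    Let \(D\) be the polyhedron of all \((\pi,\gamma)\ge0\) with
    \[
        \pi_u+\pi_v+\gamma_{e,u}+\gamma_{e,v}\ge w_e \quad\text{for all } e=uv\in E .
    \]
    Its constraint matrix is totally unimodular, so its vertices are integral. Let \(U\) be the image of \(D\) under the map \(p_v=b_v\pi_v+\sum_{e\in\delta(v)}\gamma_{e,v}\). Summing the constraints of \(D\) over a \(b\)-matching of \(G[S]\) shows that \(p(S)\ge\nu(S)\) for all \(p\in U\) and \(S\subseteq N\). We claim that \(U\) contains the core. The core is then the face of \(U\) given by \(p(N)=\nu(N)\). Each of its vertices is thus the image of a vertex of \(D\), and is integral.

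    The rational polyhedron \(U\) satisfies \(U+\R^N_{\ge0}=U\). So it suffices to show that \(a^\top p\ge\min_{p'\in U}a^\top p'\) for every core allocation \(p\) and every \(a\in\Z^N_{\ge0}\). By LP duality, this minimum equals
    \[
        \max\bigl\{w^\top x:\ x\ge0,\ \ x(\delta(v))\le b_va_v \text{ and } x_e\le a_v \text{ for all } v\in N,\ e\in\delta(v)\bigr\}.
    \]
    By total unimodularity, the maximum is attained by an integral vector \(x\).

    Make \(a_v\) copies of each player \(v\) and \(x_e\) copies of each edge \(e\). At each player \(v\), list the copies of the incident edges so that copies of the same edge are consecutive, and attach them to the copies of \(v\) in cyclic order. Every copy of \(v\) receives at most \(b_v\) edge copies. They come from distinct edges, because \(x_e\le a_v\). The components of the resulting graph are paths and cycles. Each corresponds to a walk in \(G\) that never uses the same edge twice in a row, and whose inner vertices have capacity two.

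    If such a walk repeated a vertex, a shortest closed subwalk would be a cycle of \(G\) with at most one player of capacity one. This is excluded, so all the walks are paths in \(\cP\). Adding up their constraints in \eqref{eq:core} gives \(a^\top p\ge w^\top x\).
\end{proof}

A cycle in a bipartite graph has at least four vertices. If at most one of them has capacity one, then \(G_2\) contains a path on three vertices. So \cref{lem:integral} implies \cref{thm:threshold}(a).

\paragraph{Components with three players}
We modify the game of \cref{sec:faces}. In each hexagon, delete \(v_1\) and \(v_2\), and add an edge \(v_0v_3\) of weight \(2\). The graph is still bipartite with maximum degree three, and the components of \(G_2\) are now the paths \((v_3,v_4,v_5)\). In \(p^\xi\), raise the payoff of \(v_3\) to \(1+\xi_i+\xi_j\), and keep the other payoffs. The four remaining players of the hexagon then receive \(4+\xi_i+\xi_j-\xi_h\).

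Let \(\xi\in[0,1]^s\) satisfy all additions. A path of \(\cP\) that uses a new edge \(v_0v_3\) has the same slack as the old path that uses \((v_0,v_1,v_2,v_3)\) instead, since its payoff and its weight are both smaller by \(1\). Any other path of \(\cP\) is also a path of the old game, and its slack has not decreased. So \cref{lem:in core,lem:rings} carry over, with \((v_0,v_3,v_4,v_5)\) in place of \((v_0,\dots,v_5)\), a total of \(4\) in place of \(5\), and \(\nu(N)=7t\).

Replace the list \eqref{eq:marked} by
\[
    (z_0,v_0),\quad (v_0,v_3,z_3),\quad (v_0,v_5),\quad (v_0,v_5,v_4,z_4).
\]
Given the payoffs on the rings, these paths are tight exactly when \(v_0,v_3,v_5,v_4\) receive their payoffs in \(p^\xi\). So \cref{lem:face} carries over as well, and \cref{thm:threshold}(b) follows.

\section{Denominators of Vertices}

For the lower bound, take the addition system with \(\xi_{\ell+1}+\xi_{\ell+1}=\xi_\ell\) for \(\ell=1,\dots,t\). It has a unique solution, in which \(\xi_{t+1}=2^{-t}\). By \cref{lem:face}, the face \(F\) is a single vertex of the core, and we obtain \cref{thm:denominators}(a).

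This example restricts extended formulations of any size. Suppose that its core is the coordinate projection of a polyhedron given by an integer system. The points above the vertex \(F\) form a face of that polyhedron. A minimal face inside it is the solution set of a subsystem of equations, and so contains a point whose denominators divide a subdeterminant of the constraint matrix. Some subdeterminant therefore has absolute value at least \(2^t=2^{n/12}\).

For the upper bound, we show that each vertex of the core is also determined by a sparse system, in which the long paths and cycles are replaced by a packing of cuts. Recall that a \(T\)-join is an edge set whose vertices of odd degree are exactly those in \(T\). A family of sets is laminar if any two members are disjoint or nested. We use the \(T\)-join theorem in its standard uncrossed form.

\begin{theorem}[Edmonds and Johnson~\cite{EJ}; see {\cite[chapter 29]{Schrijver}}]\label{thm:EJ}
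    Let \(H\) be a connected graph with edge lengths \(\ell\ge0\), let \(r\) be a vertex, and let \(T\) be a vertex set of even size. There are a laminar family \(\cL\) of sets \(X\subseteq V(H)\setminus\{r\}\) with \(|X\cap T|\) odd, and numbers \(y_X>0\) for \(X\in\cL\), such that \(\sum_{X:\,e\in\delta(X)}y_X\le\ell_e\) for every edge \(e\), and \(\sum_Xy_X\) is the minimum length of a \(T\)-join.
\end{theorem}

From now on, fix a game with integer weights and \(k\) players of capacity two, a vertex \(p^*\) of its core, and a maximum-weight \(b\)-matching \(M\).

\paragraph{Discarding players of capacity one}
For each player \(v\) of capacity two, sort its neighbors \(z\) of capacity one by non-decreasing value of \(p^*_z-w_{zv}\). Select the edges from \(v\) to the first two of them, or to all of them if there are fewer than two. Let \(G'\) consist of \(G_2\) and the selected edges with their endpoints. It has at most \(3k\) vertices. The allocation \(p^*\) satisfies the following constraints, where \(z\) and \(z'\) denote players of capacity one:
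\begin{subequations}\label{eq:base}
\begin{align}
    & p\ge0, \label{eq:nonneg}\\
    & p_z+p_{z'}\ge w_{zz'} &&\text{for all edges } zz', \label{eq:edges}\\
    & p_z-w_{zv}\le p_{z'}-w_{z'v} &&\text{whenever } z \text{ precedes } z' \text{ in the order of } v, \label{eq:order}\\
    & p(V(K))=w(K) &&\text{for all components } K \text{ of } (N,M). \label{eq:components}
\end{align}
\end{subequations}

As in~\cite{BKPW,SV}, we move the payoffs to the edges and close paths into cycles. Let \(H\) be obtained from \(G'\) by adding a vertex \(r\) adjacent to all other vertices. Put \(q_v=p_v/2\) if \(b_v=2\), and let \(q_v\) be the constant \(w(E)\) if \(b_v=1\). Define costs on the edges of \(H\) by
\[
    c_{uv}(p)=q_u+q_v-w_{uv}\quad\text{for } uv\in E(G'), \qquad c_{rv}(p)=p_v-q_v\quad\text{for } v\in V(G').
\]

\begin{lemma}\label{lem:cycles}
    A vector \(p\) that satisfies \eqref{eq:base} is in the core if and only if \(H\) has no cycle of negative cost with respect to \(c(p)\).
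\end{lemma}
\begin{proof}
    A cycle of \(H\) is either a cycle of \(G'\), or a path of \(G'\) with at least one edge that is closed up through \(r\). Its cost is the sum of \(p_v\) over the neighbors of \(r\) on the cycle, plus the sum of \(2q_v\) over its other players, minus the weight of its edges in \(G'\). If the cycle or path of \(G'\) belongs to \(\cC\cup\cP\), this is its slack. Otherwise one of the terms is \(2w(E)\), and the cost is non-negative. As \(p\ge0\), it follows that \(H\) has no negative cycle if and only if all members of \(\cC\cup\cP\) that lie in \(G'\) have non-negative slack.

    It remains to show that this condition and \eqref{eq:base} imply \eqref{eq:core}. The equation \(p(N)=\nu(N)\) follows from \eqref{eq:components}, and all cycles of \(\cC\) lie in \(G'\). Paths without players of capacity two are covered by \eqref{eq:nonneg} and \eqref{eq:edges}. Let \(P\) be any other path of \(\cP\) that does not lie in \(G'\). It ends in an unselected edge \(vz\) with \(b_v=2\) and \(b_z=1\). So \(v\) has two selected edges. Apart from \(z\), the path contains at most one player of capacity one, so one of these edges leads to a player outside \(P\). Replacing \(vz\) by that edge does not increase the slack, by \eqref{eq:order}. After at most two replacements the path lies in \(G'\).
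\end{proof}

\paragraph{A sparse certificate}
We now certify that there is no negative cycle, using a family of cuts that is chosen for \(p^*\).

\begin{lemma}\label{lem:certificate}
    There are a laminar family \(\cL\) of at most \(6k\) subsets of \(V(G')\), and an edge \(e_X\in\delta_H(X)\) for each \(X\in\cL\), with the following property. Let \(W\) be the polyhedron of all \((p,y)\) that satisfy \eqref{eq:base}, \(y\ge0\), and
    \begin{equation}\label{eq:certificate}
        c_e(p)\ \ge \sum_{X:\,e\in\delta_H(X)}y_X\ -\ 2\sum_{X:\,e_X=e}y_X \qquad\text{for all } e\in E(H).
    \end{equation}
    Then the projection of \(W\) to the \(p\)-variables contains \(p^*\) and is contained in the core.
\end{lemma}
\begin{proof}
    Write \(c=c(p^*)\). Let \(J\) be the set of edges of negative cost, and let \(T\) be the set of vertices of odd degree in \(J\). Put \(\ell_e=|c_e|\). For any \(T\)-join \(J'\), the set \(J'\triangle J\) is an edge-disjoint union of cycles. So \(\ell(J')-\ell(J)=c(J'\triangle J)\ge0\) by \cref{lem:cycles}, and \(J\) is a shortest \(T\)-join.

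    Take \(\cL\) and \(y\) from \cref{thm:EJ}. A laminar family of non-empty sets on at most \(3k\) elements has at most \(6k\) members. Each cut \(\delta_H(X)\) with \(X\in\cL\) meets \(J\), so
    \[
        \sum_Xy_X\le\sum_Xy_X\,|\delta_H(X)\cap J|\le\ell(J)=\sum_Xy_X .
    \]
    Equality holds throughout. Thus each of these cuts contains exactly one edge of \(J\), which we call \(e_X\), and the packing constraint of every edge of \(J\) is tight. For \(e\in J\), the right-hand side of \eqref{eq:certificate} is then \(\ell_e-2\ell_e=c_e\). For \(e\notin J\), it is at most \(\ell_e=c_e\). Hence \((p^*,y)\in W\).

    Now take any \((p,y)\in W\) and any cycle \(C\) of \(H\). Summing \eqref{eq:certificate} over \(C\) shows that its cost is at least
    \[
        \sum_Xy_X\bigl(|C\cap\delta_H(X)|-2\,|C\cap\{e_X\}|\bigr).
    \]
    This is non-negative, since a cycle that meets a cut does so at least twice. By \cref{lem:cycles}, \(p\) is in the core.
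\end{proof}

Since \(p^*\) is a vertex of the core, the points of \(W\) above \(p^*\) form a non-empty face of \(W\). All variables are non-negative, so this face contains a vertex \((p^*,y^*)\) of \(W\). We bound its denominators after a change of variables.

For players of capacity two, use \(q_v\) in place of \(p_v\). In place of \(y\), use
\[
    d_X=\sum_{Y\in\cL:\ Y\supseteq X}y_Y \qquad\text{for } X\in\cL,
\]
and put \(d_{V(H)}=0\). Then \(y_X=d_X-d_{X^+}\), where \(X^+\) is the smallest member of \(\cL\cup\{V(H)\}\) that properly contains \(X\). For \(e=uv\), the first sum in \eqref{eq:certificate} equals \(d_{X(u)}+d_{X(v)}-2d_{X(u,v)}\), where \(X(\cdot)\) is the smallest member of \(\cL\cup\{V(H)\}\) that contains the given vertices. All constraints of \(W\) now have integer coefficients and integer right-hand sides.

Call a constraint of \eqref{eq:base} \emph{simple} if all its variables belong to players of capacity one. A simple constraint has one or two variables, with coefficients \(\pm1\). Call all other constraints of \(W\) \emph{special}. The \(\ell_1\)-norms of their coefficient vectors are bounded as follows.
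\begin{itemize}
    \item The constraints \(q_v\ge0\) and \(y_X\ge0\) have norm at most \(2\).
    \item The constraint \eqref{eq:certificate} for \(e\) has norm at most \(6+4k_e\le6\cdot2^{k_e}\), where \(k_e=|\{X:e_X=e\}|\). The numbers \(k_e\) add up to at most \(6k\).
    \item A special constraint \eqref{eq:components} has norm at most \(2|V(K)|\le2^{|V(K)|}\). Every player of capacity one in such a component is matched to a player of capacity two, so the numbers \(|V(K)|\) add up to at most \(3k\).
\end{itemize}
At most \(11k\) variables occur in special constraints: the \(k\) variables \(q_v\), at most \(6k\) variables \(d_X\), at most \(2k\) payoffs of players of capacity one in \(G'\), and at most \(2k\) further payoffs from \eqref{eq:components}.

Consider the constraints that are tight at \((p^*,y^*)\), read as equations. They have a unique solution. Join two players of capacity one if they occur together in a tight simple constraint. In each connected component of this graph, a spanning tree expresses every payoff as \(\pm\theta\) plus an integer, for a single parameter \(\theta\). The other tight simple constraints of the component either hold for all \(\theta\), or fix \(\theta\) to a multiple of \(1/2\).

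Substitute these expressions into the tight special constraints. We obtain a system in the variables \(q_v\), \(d_X\) and the parameters that were not fixed. It has integer coefficients and half-integral right-hand sides, and no row has a larger \(\ell_1\)-norm than before. Its solution is unique, so each unknown occurs in it, and there are at most \(11k\) unknowns. Choose a non-singular square subsystem, with matrix \(B\). The determinant is at most the product of the row norms in absolute value, so
\[
    |\det B|\le 6^{11k}\cdot2^{6k}\cdot2^{3k}\le2^{38k},
\]
where \(\det B=1\) if there are no unknowns. By Cramer's rule, \(2|\det B|\) is a common denominator of all unknowns, and hence of all coordinates of \(p^*\). This completes the proof of \cref{thm:denominators}.

\end{document}
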